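# How Much Dependence Can a Tree Bear? Closed Classes of Loss Models and the Limits of Jump Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Bowden and Veitch showed that a multicast tree can be recovered from end-to-end losses for almost all *jump independent* (JI) models, in which sibling links may be arbitrarily dependent. We ask how far this assumption can be weakened among *closed* model classes, those that contain the independent models and are preserved by six elementary network operations. We prove that, in terms of path passage distributions, every closed class is a full-dimensional subset of one of just four nested classes. JI is the second. We then prove that every closed class strictly containing JI loses identifiability: for each $m\ge3$, one open set of receiver distributions is produced on all $m!/2$ comb trees. We determine which trees the third class can distinguish, and show by examples that the impossibility result needs both the containment of JI and closure under receiver merging.

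## Index Terms

Network tomography, topology inference, jump independence, converse theorems, closure properties.

## I. INTRODUCTION

Loss-based topology inference reconstructs a routing tree from the pattern of multicast probes that reach its leaves. The original methods [1]–[3] assume that links lose packets independently. Such models are called *classical*.

Bowden and Veitch [4] showed that much less is needed. Their *Jump Independent* (JI) models allow any dependence among the links leaving a node. Apart from a lower-dimensional set of exceptions, their algorithm SLTD2 recovers the topology of these models from pairs of receivers. They pose the general challenge of finding the classes of models whose topology is identifiable.

JI was chosen on physical grounds, and one might expect it to be one of many workable choices. We prove a converse. Call a class *closed* if it contains the classical models and is preserved when links are added, removed, subdivided or spliced, when sibling receivers are merged, and when independent causes of loss are superposed. No algebraic or parametric form is assumed. As in [4], the data is the exact joint law of the receiver outcomes for one probe.

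Our first contribution is a classification (Theorem 1). There are four nested closed classes,

$$\text{classical passage laws}\ \subset\ \text{jump independent}\ \subset\ \text{cousin independent}\ \subset\ \text{all models},$$

such that the path passage distributions of any closed class lie in one of them and fill an open subset of it on every tree. In particular, one correlated pair of siblings forces the full dimension of JI, and no closed class has a dimension between those of JI and the third class.

Our second contribution is that JI cannot be enlarged within closed classes (Theorem 2). Add to JI any one model outside it, however weak its dependence, and take the closure. Then for each $m\ge 3$, an open set of receiver laws is produced on *every* comb (caterpillar) with $m$ receivers. These laws may have high loss rates. They have full dimension, so they cannot be removed as exceptions in the way that the invisible subpaths of [4] are.

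Our third contribution describes what lies beyond this limit. For cousin independent models we find exactly which trees produce the same laws (Theorem 3). We also construct two classes of far higher dimension than JI in which binary topologies are identifiable (Propositions 2 and 3). One gives up merging and excludes invisible subpaths. The other gives up arbitrary sibling dependence.

Section II motivates closure and reviews related work. Section III sets up notation, and Section IV defines closed classes. Sections V and VI prove the two main theorems. Section VII studies cousin independence, Section VIII gives the two examples, and Section IX concludes.

## II. MOTIVATION AND RELATIONSHIP TO PREVIOUS WORK

### A. Why Closed Classes

Some restriction on classes is needed for a converse. Otherwise one could assign a tree to each receiver law arbitrarily and call the result an identifiable class.

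We consider assumptions that describe the network itself, and that remain true however it is measured. This suggests three requirements.

First, receivers come and go. A departure removes links and may splice two logical links into one. An arrival adds links and may split a logical link. When a link is split we keep its existing loss on the upper part, at the output port that feeds it. Insensitivity to the choice of receivers is a reason given in [4, Sec. IX-C] for preferring JI.

Second, two receivers at the same router can act as one, which receives a probe whenever either does. The virtual receivers of [3], [4] are formed in this way.

Third, loss has several causes, such as lower-layer faults and congestion. If two are permitted separately, they should be permitted to act together, independently.

These requirements exclude some reasonable assumptions. A bound on the hop range of dependence is not preserved by subdivision, and a bound on the number of hidden states is not preserved by superposition. Our theorems do not address such classes.

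### B. Related Work

The closest work is [4], from which we take JI models, topological determinism, and dimension as a measure of size. Its negative examples concern particular models and classes. We know of no earlier result that limits all closed extensions of JI.

Ghita et al. [5] allow correlated links when the topology is known. Eriksson et al. [6] infer trees from a monotonicity condition, an idea we use in Proposition 3. Smith et al. [7] apply Möbius inversion to path cumulants to infer routing. Rank conditions like those of Section VII are standard for latent trees [8].

Our coordinates are a tree version of the log-mean linear parameters of Roverato, Lupparelli and La Rocca [9]. The view that a model should be consistent under natural operations is developed by McCullagh [10]. Classification by closure has precedents in Lie Markov models [11] and functional clones [12]. Those works concern different objects and operations, and we use none of their results.

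## III. NOTATION: TREES, MODELS AND INTERACTIONS

### A. Trees and Models

Trees are finite and rooted, and the root has one child. Link $k$ is the link entering node $k$, and we identify a tree with its set of links. We write $c(k)$ for the children of $k$, $d(k)$ for its descendants, $R$ for the $m$ leaves (receivers), and $R(k)$ for the receivers at or below $k$. The branch node of receivers $i,j$ is $b_{i,j}$.

We allow *unary* nodes, non-root nodes with one child, which represent routers where the tree does not branch. A tree with none is *logical*. It is *binary* if every non-root internal node has two children. A *comb* is a binary tree in which every branch node has a leaf child.

A *subtree* is a set of links, possibly empty, that contains the parent link of each of its members. The *tips* $\partial A$ of a subtree $A$ are its members with no child in $A$. The smallest subtree containing a set $U$ of links is $T(U)$.

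A *model* on $T$ is a strictly positive law for $\mathbf Z\in\{0,1\}^T$, where $Z_k=1$ means that link $k$ would pass the probe. The product of the $Z$'s along the path to $k$ is $X_k$. For subtrees $A$ and sets $U\subset R$, put

$$p(A)=\Pr(Z_k=1\text{ for all }k\in A),\qquad \mu(U)=p(T(U)).$$

The function $\mu$ is equivalent to the *receiver law*, the law of $\mathbf X_R$. The *shared transmission* is $S_{i,j}=\mu(\{i\})\mu(\{j\})/\mu(\{i,j\})$. A class is *topologically determinate* if equal receiver laws imply equal trees.

Let $q$ be the law of the reached subtree $\{k:X_k=1\}$. Let $N(A)$ be the set of links $k\notin A$ for which $A\cup k$ is a subtree. Then

$$p(A)=\sum_{B\supset A}q(B),\qquad q(A)=\sum_{D\subset N(A)}(-1)^{|D|}p(A\cup D),\tag{1}$$

and these linear maps are mutually inverse. Every strictly positive law $q$ comes from a model: draw $A$ from $q$, set $\mathbf Z$ to 1 on $A$ and 0 on $N(A)$, and use fair coins elsewhere.

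### B. Interactions and Rank

The *interaction* of a nonempty subtree is defined by the equivalent formulas

$$\theta(A)=\sum_{D\subset\partial A}(-1)^{|D|}\log p(A\setminus D),\qquad \log p(A)=\sum_{\emptyset\ne B\subset A}\theta(B),\tag{2}$$

where $B$ runs over subtrees. By (1), the vectors $\theta$ of the models on $T$ form an open set.

Write $y_k(A)=\mathbb 1[k\in A]$. Since $\prod_{k\in U}y_k(A)=\mathbb 1[T(U)\subset A]$, the interactions can be read from any expansion of $\log p$ as a polynomial in the $y_k$.

**Definition 1** (Rank). A path has rank 0. Any other tree has a highest branch node $v$, and has

- rank 1 if all children of $v$ are tips;
- rank 3 if $v$ has exactly two children and neither is a tip;
- rank 2 otherwise.

Let $\Lambda_r(T)$ be the space of real vectors, indexed by the nonempty subtrees of $T$, that vanish on subtrees of rank above $r$. Let $\mathcal M_r$ be the class of models with $\theta\in\Lambda_r(T)$.

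A *fork* is a tree with two tips. The smallest forks $F_1,F_2,F_3$ of ranks 1, 2, 3 have as tips two siblings, an uncle and a nephew, and two cousins, respectively.

Models in $\mathcal M_0$ have the same $p$ as a classical model, and $\mathcal M_3$ contains all models. To describe $\mathcal M_1$, recall the definition of the JI class $\mathcal M_{\rm JI}$ [4, Eq. (4)]: for every non-root node $v$ and $D\subset c(v)$, the ratio $p(A\cup D)/p(A)$ is the same for all subtrees $A$ having $v$ as a tip.

**Lemma 1** (Meaning of the ranks).

*(i) $\mathcal M_1=\mathcal M_{\rm JI}$.*

*(ii) A model is in $\mathcal M_2$ if and only if, for all sibling links $e,e'$, the vectors $\mathbf X_{d(e)}$ and $\mathbf X_{d(e')}$ are independent given $X_e=X_{e'}=1$.*

We call the models of $\mathcal M_2$ *cousin independent*.

*Proof.* (i) In $\mathcal M_1$ the logarithm of the ratio is $\sum_{\emptyset\ne D'\subset D}\theta(T(D'))$, which does not depend on $A$.

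Conversely, let $B$ have rank at least 2, and let $v$ be the parent of a deepest tip. All children of $v$ in $B$ are tips, and some tip lies outside $c(v)$. Under JI, $\log p(B\setminus D)$ for $D\subset\partial B$ is a function of $D\cap c(v)$ plus a function of $D\setminus c(v)$. The alternating sum in (2) is therefore zero.

(ii) Put $P=T(\{e,e'\})$. The stated independence is equivalent to

$$p(P\cup B\cup B')\,p(P)=p(P\cup B)\,p(P\cup B')\tag{3}$$

for all $B\subset d(e)$ and $B'\subset d(e')$ for which these sets are subtrees. The logarithm of the ratio of the two sides is the sum of $\theta(P\cup C\cup C')$ over subtrees with $\emptyset\ne C\subset B$ and $\emptyset\ne C'\subset B'$. By induction, all these sums vanish exactly when all their terms do. As $e,e'$ vary, the subtrees that appear are those of rank 3. $\square$

The tip indicator

$$\mathbb 1[k\in\partial A]=y_k\prod_{j\in c(k)}(1-y_j)\tag{4}$$

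has only terms of rank at most 1. This leads to the following lemma, proved in the Appendix.

**Lemma 2** (Sibling terms are free). *Let $\mathcal B\subset\Lambda_1(T)$ be bounded. For all sufficiently small $t>0$ and all $\vartheta\in\mathcal B$, some JI model on $T$ has*

$$\mu(U)=t^{|U|}\exp\sum_{\emptyset\ne B\subset T(U)}\vartheta(B).$$

## IV. CLOSED CLASSES

A *fresh* link has a variable independent of all others, with any chosen passage probability in $(0,1)$.

**Definition 2** (Closed class). A class of models is *closed* if it contains the classical models, is invariant under relabelling, and is preserved by these operations.

1. **Prune:** delete a leaf link other than the root link.
2. **Attach:** add a fresh leaf link at a non-root node.
3. **Subdivide:** replace a link by two in series. The upper keeps the old variable and the lower is fresh.
4. **Splice:** if $g$ is the only child of link $e$, replace the two by one link with variable $Z_eZ_g$.
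5. **Merge:** replace sibling leaf links $a,b$ by one leaf link $x$ with $Z_x=Z_a\vee Z_b$.
6. **Superpose:** given independent $\mathbf Z',\mathbf Z''$ from two models on one tree, set $Z_k=Z_k'Z_k''$.

All six preserve strict positivity. Merging leaves $p$ unchanged on subtrees without $x$. For a subtree $C$ containing the parent of $x$ but not $x$, it gives

$$p'(C\cup x)=p(C\cup a)+p(C\cup b)-p(C\cup\{a,b\}).\tag{5}$$

**Proposition 1.** *Each $\mathcal M_r$ is closed.*

*Proof.* Superposition adds interaction vectors, and pruning restricts them. Attaching a link keeps the old interactions and adds one nonzero interaction, on the path to that link.

Subdivision also adds one path interaction. It carries each old $\theta(B)$ to the smallest new subtree containing $B$. This is $B$ itself, or $B$ with a non-tip link subdivided, and has the same rank.

Splicing, with the new link named $e$, gives

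$$\theta'(B')=\sum_{B:\;B\setminus g=B'}\theta(B).\tag{6}$$

Each $B$ in the sum has rank at least that of $B'$.

It remains to treat merging. In $\mathcal M_1$, $p(A)$ is a product over nodes $v$ of factors depending only on $A\cap c(v)$. Equation (5) changes only the factor at the parent of $x$. In $\mathcal M_0$ these factors split over links, and still do after merging. For $\mathcal M_2$ use Lemma 1(ii). The condition is vacuous if $e$ or $e'$ is $x$. Otherwise the new $\mathbf X_{d(e)}$ and $\mathbf X_{d(e')}$ are functions of the respective old vectors. $\square$

## V. THE CLASSIFICATION OF CLOSED CLASSES

**Theorem 1** (Four classes). *Let $\mathcal C$ be closed, and let $r$ be least such that $\mathcal C\subset\mathcal M_r$. For every tree $T$, the interaction vectors of the models of $\mathcal C$ on $T$ contain a nonempty open subset of $\Lambda_r(T)$.*

Fix $\mathcal C$. Call a tree $A$ *active* if some model of $\mathcal C$ on $A$ has $\theta(A)\neq0$. Paths are active. By pruning, every model of $\mathcal C$ has zero interaction on each inactive subtree. Hence $r$ is the largest rank of an active tree.

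We first show that the active interactions can be varied separately. We then find the active trees.

### A. Active Interactions Vary Freely

**Lemma 3** (Openness). *As the model ranges over the members of $\mathcal C$ on $T$, the vectors $(\theta(A))_{A\text{ active}}$ cover a nonempty open set.*

*Proof.* For each active subtree $A$ we find a smooth curve of models of $\mathcal C$ on $A$, with a point at which $\theta(A)$ has nonzero derivative. For a path, vary the last link of a classical model.

Otherwise take a model with $\theta(A)\ne0$ and a tip $x$. Attach a fresh sibling of $x$ with passage probability $1-s$, and merge the two. We call this *diluting* $x$. It gives

$$p_s(B)=(1-s)\,p(B\setminus x)+s\,p(B).\tag{7}$$

The function $\theta_s(A)$ is smooth on $[0,1]$. It is nonzero at $s=1$. It is zero at $s=0$, where the terms of (2) cancel in pairs. So its derivative is nonzero at some $s\in(0,1)$.

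Extend each curve to $T$ by attaching fixed fresh links. Superpose all the curves, with a separate parameter $s_A$ for each. Then $\partial\theta(B)/\partial s_A=0$ unless $B\subset A$. At the chosen parameter values the Jacobian is triangular with nonzero diagonal, and the inverse function theorem applies. $\square$

### B. How Activity Spreads

**Lemma 4** (Propagation). *An active tree stays active when we (a) subdivide a non-tip link, (b) splice at a unary node, or (c) merge two sibling tips. Moreover, (d) if two active subtrees of a tree share a tip, their union is active.*

*Proof.* (a) Subdivision carries the interaction of the whole tree unchanged.

(b) Let splicing $e,g$ turn $A$ into $A'$, and take a model with $\theta(A)\ne0$. If $g$ is not a tip, (6) gives $\theta'(A')=\theta(A)$. If $g$ is a tip, it gives $\theta'(A')=\theta(A)+\theta(A\setminus g)$. Then one of $\theta'(A')$ and $\theta(A\setminus g)$ is nonzero, and $A\setminus g$ is the same tree as $A'$.

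For (c) and (d), let $T'$ arise from a tree $T$ by merging $a,b$ into $x$. Any real vector $\theta$ supported on the active subtrees of $T$ defines $p$ by (2) and $p'$ by (5), whether or not it comes from a model. Put

$$\Phi(\theta)=\prod_{\substack{D\subset\partial T'\\|D|\text{ even}}}p'(T'\setminus D)\;-\prod_{\substack{D\subset\partial T'\\|D|\text{ odd}}}p'(T'\setminus D).$$

This function is real analytic on the whole space of such vectors. If $T'$ is inactive, $\Phi$ vanishes on the open set of Lemma 3, and hence everywhere. To show that $T'$ is active, it therefore suffices to find one such vector with $p'(T')\ne1$ and $p'=1$ on all proper subtrees.

(c) Here $T$ is active. Take $\theta(T)=-\log2$ and all other entries zero. By (5), $p'(T')=3/2$ and $p'=1$ elsewhere.

(d) Let $T'=A\cup B$, where $A,B$ are active with common tip $x$. If $x$ is the root link there is nothing to prove. Otherwise form $T$ by replacing $x$ with siblings $a,b$. Give interaction $-\log 2$ to the copy of $A$ that uses $a$ and to the copy of $B$ that uses $b$, and zero to all other subtrees. Then (5) becomes

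$$p'(C\cup x)=1-\tfrac14\,\mathbb 1[A\subset C\cup x]\;\mathbb 1[B\subset C\cup x].$$

So $p'(T')=3/4$ and $p'=1$ elsewhere. $\square$

### C. Proof of Theorem 1

By Lemma 3 it suffices to show that every tree of rank at most $r$ is active. We may assume $r\ge1$.

*Step 1: every fork of rank at most $r$ is active.* Take an active tree of rank $r$, with highest branch node $v$. Let $u$ be a non-tip child of $v$. By repeatedly applying (b) or (c) at a deepest tip below $u$, we can reduce the part below $u$ to one link. One more splice makes $u$ a tip.

- If $r=1$, merge tips until two remain.
- If $r=2$, reduce one non-tip branch of $v$ to a path of two links. Reduce the other branches to tips and merge them into one.
- If $r=3$, reduce both branches to paths of two links.

After splicing above $v$, we find that $F_r$ is active. Splicing turns $F_3$ into $F_2$ and $F_2$ into $F_1$. Every fork of rank $j$ arises from $F_j$ by (a).

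*Step 2: every tree $A$ of rank between 1 and $r$ is active.* Let $v$ be its highest branch node. For any tip $x$, the tree $A$ is the union of the forks $T(\{x,z\})$ over the other tips $z$. If all these forks are active, so is $A$, by repeated use of (d).

This settles the case $r=3$. It also settles every $A$ in which $v$ has a tip child. Taking that child as $x$, each fork has rank at most that of $A$.

The remaining case is that $r=2$ and $v$ has at least three children, none a tip. Form $A_1$ by deleting everything below the first child, and $A_2$ by deleting everything below the second. Both have rank 2 and a tip child of $v$, so both are active. They share a tip below the third child, and $A_1\cup A_2=A$. Rule (d) completes the proof. $\square$

SLTD2 rests on the fact that siblings agree about outsiders [4, Lemma 3]. Among closed classes, the smallest instance of this fact already forces JI.

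**Corollary 1** (Agreement forces JI). *If a closed class is not contained in $\mathcal M_{\rm JI}$, its receiver laws on every comb have nonempty interior. In particular, a closed class that always satisfies $S_{1,3}=S_{2,3}$ on the tree $((1,2),3)$ is contained in $\mathcal M_{\rm JI}$.*

*Proof.* Here $r\ge2$, and every subtree of a comb has rank at most 2. So the vectors $\log p$ cover an open set, and $\log\mu$ is a coordinate projection of $\log p$. $\square$

## VI. JI CANNOT BE ENLARGED WITHIN CLOSED CLASSES

Corollary 1 rules out identifying a comb by polynomial equations. Different combs might still occupy disjoint open sets of laws. We now exclude this for classes containing JI.

**Theorem 2** (Maximality of JI). *Let $\mathcal C$ be a closed class that strictly contains $\mathcal M_{\rm JI}$. Let $\mathcal K$ be a compact set of strictly positive laws on $m\ge3$ receivers. There are constants $t,\kappa>0$ such that, for every $\mu\in\mathcal K$ and every comb $T$ on these receivers, some model of $\mathcal C$ on $T$ has receiver law*

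$$\mu^*(U)=t^{|U|}\,\kappa^{\binom{|U|}{2}}\,\mu(U).\tag{8}$$

*In particular, a nonempty open set of receiver laws is produced by $\mathcal C$ on all $m!/2$ combs.*

Thus, after one fixed invertible transformation, every comb reproduces every law in $\mathcal K$. On the laws (8), even with infinite data, no estimator of a uniformly random comb does better than guessing.

By Theorem 1, $\mathcal C$ has a model on $F_2$ with $\theta(F_2)\neq0$. Name its root link $o$, the children of $o$ as $x$ (a leaf) and $e$, and the child of $e$ as $g$. Put

$$\alpha=\frac{p(\{o,e,x\})}{p(\{o,e\})},\qquad \alpha+\delta=\frac{p(\{o,e,g,x\})}{p(\{o,e,g\})}.$$

Then $\theta(F_2)=\log(1+\delta/\alpha)$, so $\delta\ne0$. Let $\sigma$ be the sign of $\delta$. We cannot assume that the opposite sign is available on forks. The next lemma obtains both signs once there are three tips.

**Lemma 5** (Setting one interaction). *Let $A$ be a tree whose highest branch node $v$ has exactly two children, a tip $x$ and a non-tip $e$. Let $G=\{g_1,\dots,g_k\}$ be its other tips. Let $\tau$ be real, with $\sigma\tau\ge0$ if $k=1$. Then $\mathcal C$ has a model on $A$ such that:*

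*(i) $\theta(A)=\tau$;*

*(ii) every subtree of rank at least 2 with nonzero interaction is $T(W)$ for some $W\subset\partial A$.*

*The models can be chosen with $\theta$ bounded as $\tau$ ranges over a bounded set.*

*Proof.* For $\tau=0$ use a classical model. For a subtree $B$ containing $v$ but not $x$, put $\pi(B)=p(B\cup x)/p(B)$. Call a model *tame* if its restriction to $A\setminus x$ is in $\mathcal M_0$ and $\pi(B)$ depends only on $B\cap(G\cup e)$.

In a tame model, $\log p$ is a sum of path terms and $y_x$ times a polynomial in $y_e,y_{g_1},\dots,y_{g_k}$. Since $y_ey_{g_i}=y_{g_i}$ and the term $y_xy_e$ has rank 1, tame models satisfy (ii). Define

$$\Delta=\sum_{D\subset G}(-1)^{|D|}\pi(A_D),\qquad A_D=A\setminus(D\cup x).$$

Starting from the model on $F_2$, subdivide $o$ and $e$ and attach fresh links, to obtain a model $M_i$ on $A$ in which $g$ becomes $g_i$. It is tame. Its ratio $\pi_i(A_D)$ is $\alpha$ if $g_i\in D$ and $\alpha+\delta$ otherwise. The superposition of $M_1,\dots,M_k$ is tame, with $\pi=\pi_1\cdots\pi_k$ and $\Delta=\delta^k$.

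If $k\ge2$ we also obtain the opposite sign. In $M_1$, rename $x$ as $a$ and attach a fresh sibling $b$. In the superposition of $M_2,\dots,M_k$, rename $x$ as $b$ and attach a fresh sibling $a$. Give both fresh links passage probability $1/2$. Superpose the two models and merge $a,b$. By (5) the result is tame, with

$$\pi=\tfrac12\pi_1+\tfrac12\pi_2\cdots\pi_k-\tfrac14\pi_1\pi_2\cdots\pi_k .$$

Each of the first two terms is independent of some $g_i$, so $\Delta=-\delta^k/4$.

Choose a tame model whose $\Delta$ has the sign of $\tau$, and dilute $x$ as in (7). The result is tame, with $\pi_s=1-s(1-\pi)$, and

$$\theta_s(A)=\sum_{D\subset G}(-1)^{|D|}\log\pi_s(A_D)=s\Delta+O(s^2).$$

So $\theta_s(A)$ takes every value of that sign up to some magnitude $\tau_0>0$. All interactions stay bounded, because $\pi\le\pi_s\le1$. For $0<|\tau|\le n\tau_0$, superpose $n$ copies of the model with $\theta_s(A)=\tau/n$. $\square$

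*Proof of Theorem 2.* Write $\log\mu(U)=\sum_{\emptyset\ne W\subset U}c_W$. The coefficients $c_W$ are bounded on $\mathcal K$. There are finitely many combs, so all bounds below can be taken uniform in both $\mu$ and $T$.

Fix a comb $T$. Call $W\subset R$ *long* if $|W|\ge2$ and $W$ is not the pair of sibling leaves. For long $W$, Lemma 5 applies to $T(W)$, and we extend its models to $T$ with fixed fresh links. For other nonempty $W$, the tree $T(W)$ has rank at most 1.

Start with a fixed classical model. Visit the long sets with $|W|\ge3$ in order of decreasing size. At $W$, superpose a model from Lemma 5 that brings $\theta(T(W))$ to $c_W$. By (ii), the only interactions of rank at least 2 that change belong to trees $T(W')$ with $W'\subset W$. Earlier settings are therefore preserved. All interactions remain bounded.

Choose $K$ exceeding $|c_W-\theta(T(W))|$ for all long pairs $W$, all $\mu$ and all $T$. For each long pair apply Lemma 5 with

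$$\tau=c_W+\sigma K-\theta(T(W)),$$

which has sign $\sigma$, and superpose the result. Now define

$$\theta^*(T(W))=c_W+\sigma K\,\mathbb 1[|W|=2]\qquad(\emptyset\ne W\subset R),$$

with $\theta^*=0$ on all other subtrees. The current vector $\theta$ agrees with $\theta^*$ on every subtree of rank at least 2. Hence $\theta^*-\theta$ lies in a bounded subset of $\Lambda_1(T)$.

Superpose the JI model given by Lemma 2 for $\vartheta=\theta^*-\theta$, using one $t$ for all $\mu$ and $T$. Since $T(W)\subset T(U)$ exactly when $W\subset U$, the receiver law is (8) with $\kappa=e^{\sigma K}$.

Finally, (8) is an invertible linear map of the coordinates $\mu(U)$, $U\neq\emptyset$. Taking $\mathcal K$ with nonempty interior gives the open set. $\square$

## VII. COUSIN INDEPENDENT MODELS

Although $\mathcal M_2$ cannot distinguish combs, it retains information about other trees. For a logical tree $T$, let

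$$\mathcal P(T)=\big\{\{R(e),R(e')\}: e,e'\text{ are distinct siblings, neither a leaf}\big\}.$$

The vectors $\log\mu$ of the models of $\mathcal M_2$ on $T$ form an open subset of a linear space, the image of $\Lambda_2(T)$. *Generic* will mean outside finitely many proper subspaces of that space.

**Theorem 3** (What cousin independence reveals). *Let $T$ be logical.*

*(i) A strictly positive receiver law is produced by $\mathcal M_2$ on $T$ if and only if, for each $\{I,J\}\in\mathcal P(T)$, the matrix $[\mu(U\cup W)]$ indexed by nonempty $U\subset I$ and $W\subset J$ has rank one.*

*(ii) For a generic such law, $\mathcal P(T)$ consists of the maximal pairs $\{I,J\}$ of disjoint receiver sets, each of size at least two, for which $[S_{i,j}]_{i\in I,j\in J}$ has rank one.*

*Consequently, two logical trees produce the same set of laws in $\mathcal M_2$ exactly when they have the same $\mathcal P$.*

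The proof uses virtual receivers. Given a receiver law, put $\tilde X_k=\bigvee_{i\in R(k)}X_i$ and $\tilde p(A)=\Pr(\tilde X_k=1\text{ for all }k\in A)$. The next lemma, proved in the Appendix, turns these into a strictly positive model.

**Lemma 6** (Positive completion). *For every strictly positive receiver law there are $\eta_k>0$ and a model on $T$ with $p(A)=\tilde p(A)\prod_{k\in\partial A\setminus R}(1+\eta_k)$.*

*Proof of Theorem 3.* (i) Necessity follows from (3).

For sufficiency we check (3) for $\tilde p$. It is trivial if $e$ or $e'$ is a leaf. Otherwise put $I=R(e)$ and $J=R(e')$. The indicator that $\tilde{\mathbf X}=1$ on $e\cup B$ is a function of $\mathbf X_I$ that vanishes at zero. It is thus a linear combination of products $\prod_{i\in U}X_i$ with $\emptyset\neq U\subset I$. The same holds on the other side. By the rank condition, $\tilde p(P\cup B\cup B')$ is a function of $B$ times a function of $B'$, which gives (3).

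So $\log\tilde p$ has no terms of rank 3. By (4), neither does the model of Lemma 6. That model has the given receiver law, since every tip of $T(U)$ is a receiver.

(ii) For distinct receivers $i,i',j,j'$, consider the linear function of $\theta$

$$L=\log\frac{\mu(\{i,j\})\,\mu(\{i',j'\})}{\mu(\{i,j'\})\,\mu(\{i',j\})}.$$

It vanishes exactly when the corresponding $2\times2$ minor of $S$ does. If $b_{i,i'}$ and $b_{j,j'}$ are incomparable in the ancestor order, then $L=0$ by (i).

Otherwise we may suppose that $b_{i,i'}$ is at or above $b_{j,j'}$. Let $u,u'$ be its children towards $i,i'$. There are two cases.

- One of $R(u),R(u')$, say $R(u)$, contains neither $j$ nor $j'$. Then $\theta(T(\{u,j\}))$ has coefficient 1 in $L$.
- Each contains one of $j,j'$. Then $\theta(T(\{u,u'\}))$ has coefficient $\pm2$.

Both subtrees have rank at most 2, so $L$ is generically nonzero.

Generically, therefore, the block $I\times J$ has rank one exactly when the lowest common ancestors of $I$ and of $J$ are incomparable. This means that $I\subset R(e)$ and $J\subset R(e')$ for some non-leaf siblings $e,e'$. The maximal such pairs form $\mathcal P(T)$. $\square$

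An internal link whose siblings are all leaves can thus be contracted without changing the set of laws. On the other hand, suppose all receivers are known to have equal depth. Then every internal link other than the root link has an internal sibling, and generic pairwise data recover the whole tree.

## VIII. TWO HYPOTHESES THAT CANNOT BE DROPPED

### A. Without Merging

Let $\mathcal M_{\rm PJI}$, the *pairwise JI* class, consist of the models with zero interaction on all forks of rank 2 or 3. It contains $\mathcal M_{\rm JI}$. On a binary tree, (2) gives

$$\log S_{i,j}=\log\Pr(X_b=1)-\theta(T(c(b))),\qquad b=b_{i,j}.\tag{9}$$

So $S_{i,j}$ depends only on the branch node. Following [4], the model has *no invisible subpaths* if this value differs between each branch node and every branch node above it.

**Proposition 2** (The limit without merging).

*(i) $\mathcal M_{\rm PJI}$ is preserved by all operations other than merging. On a binary tree its receiver laws have dimension $2^m-1-\binom{m-1}{2}$. Its binary models with no invisible subpaths form a topologically determinate class.*

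*(ii) Let $\mathcal C\supset\mathcal M_{\rm JI}$ satisfy Definition 2 except possibly for merging. If $\mathcal C\not\subset\mathcal M_{\rm PJI}$, then some model of $\mathcal C$ on $((1,2),3)$ has the receiver law of a JI model on $((1,3),2)$ with no invisible subpaths.*

*Proof.* (i) Preservation follows from the formulas in Proposition 1, since subdivision and splicing keep the number of tips.

Use the coordinates $c_W$ of Section VI. Those with $|W|\ne2$ can be varied freely through $\theta(T(W))$. By (9), the $\binom m2$ values $c_{\{i,j\}}=-\log S_{i,j}$ have one degree of freedom for each of the $m-1$ branch nodes. The codimension is therefore $\binom m2-(m-1)=\binom{m-1}2$.

With no invisible subpaths, a triple of shape $((i,j),k)$ has $S_{i,k}=S_{j,k}\neq S_{i,j}$. This determines all rooted triples, and hence the tree.

(ii) Some fork of rank at least 2 is active. Lemma 4(b) does not use merging, so some model of $\mathcal C$ on $F_2$ has $\theta(F_2)=\beta\ne0$. Name the nephew 1 and the uncle 3, and attach a fresh sibling 2 of receiver 1. Cancel all terms of rank at most 1 by superposing a model from Lemma 2. For every small $t$ this gives

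$$\mu(U)=t^{|U|}\exp\big(\beta\,\mathbb 1[\{1,3\}\subset U]\big).$$

On $((1,3),2)$ the subtree $T(\{1,3\})$ has rank 1, so Lemma 2 gives a JI model there with the same law. It has $S_{1,3}=e^{-\beta}\neq1=S_{1,2}$. $\square$

### B. Without Arbitrary Sibling Dependence

A random vector is *associated* if any two increasing functions of it have nonnegative covariance. Independent variables are associated, and association is preserved by increasing maps and by joining independent vectors [13].

Let $\mathcal N$ be the class of models satisfying two conditions at every non-root node $v$.

- **(N1)** $\mathbf X_{d(v)}$ is associated given $X_v=1$.
- **(N2)** For each child $e$ of $v$, we have $\Pr(E\mid F)<\Pr(E\mid X_e=1)$. Here $E\subset\{X_e=1\}$ is any event of positive probability determined by $\mathbf X_{e\cup d(e)}$. Likewise $F\subset\{X_v=1\}$ is any event of positive probability determined by $X_v$ and the $X$'s in the other branches below $v$.

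**Proposition 3** (A closed class of full dimension). *The class $\mathcal N$ is closed, its receiver laws have nonempty interior on every tree, and its binary models form a topologically determinate class.*

The proof is in the Appendix. This class restricts the sign and strength of dependence, and it identifies trees by inequalities. It escapes Theorem 2 because it does not contain JI.

Table I compares the classes. By Theorem 3(i), if the two top branches of a binary tree have $m_1,m_2$ receivers and dimensions $D_1,D_2$ in $\mathcal M_2$, the whole tree has dimension $D_1+D_2+2^{m_1}+2^{m_2}-3$. A single receiver has dimension 1. The JI row is from [4, Eq. (21)].

**TABLE I. Dimension of the receiver laws on the balanced binary tree**

| Class | $m=4$ | $m=8$ | $m=16$ | Closed | Contains JI | Binary topology identifiable |
|---|---|---|---|---|---|---|
| $\mathcal M_{\rm JI}$ | 7 | 15 | 31 | yes | yes | if no invisible subpaths |
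| $\mathcal M_2$ | 11 | 51 | 611 | yes | yes | only $\mathcal P(T)$, generically |
| $\mathcal M_{\rm PJI}$ | 12 | 234 | 65430 | no | yes | if no invisible subpaths |
| $\mathcal N$ | 15 | 255 | 65535 | yes | no | yes |

## IX. CONCLUSION

The equations satisfied by the path passage laws of a closed class are decided by three small trees: the sibling, uncle and cousin forks. Dependence on the first forces the full dimension of JI. Dependence on the second removes every equation on the receiver laws of combs. If the class also contains JI, all combs then share an open set of laws.

The JI class of [4] is therefore maximal among closed classes whose binary topologies are identifiable outside lower-dimensional sets of receiver laws. A wider class with this property must give up one of the six operations. Proposition 2 shows how much is gained by giving up merging.

Our construction does not control the loss rates of the ambiguous laws. It remains open which closed extensions of JI also fail at low loss.

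## APPENDIX

**Proof of Lemma 2.** For a non-leaf link $k$, let $h_k$ be its depth, with the root link at depth 1. For leaf links let $h_k=H$, a constant exceeding all depths. Put $h(A)=\sum_{k\in\partial A}h_k$ and

$$p(A)=\epsilon^{h(A)}\exp\sum_{\emptyset\ne B\subset A}\vartheta(B).$$

Adding a link to $A$ creates one tip and removes at most its parent from the tips. So $h$ increases by at least 1. By (1), $q(A)=p(A)(1+O(\epsilon))$ uniformly over $\mathcal B$, and $\sum_Aq(A)=p(\emptyset)=1$.

For small $\epsilon$, therefore, $q$ is a strictly positive law and defines a model. By (4) and Lemma 1 the model is JI. Since $h(T(U))=H|U|$, it has the required receiver law with $t=\epsilon^H$. $\square$

**Proof of Lemma 6.** Start with the law $q$ of the subtree $\{k:\tilde X_k=1\}$. Process the non-leaf links from the top down. We maintain the invariant that the support of $q$ consists of exactly those subtrees whose tips are all receivers or processed links. This includes the empty subtree. The invariant holds initially because the receiver law is strictly positive.

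To process $k$, let $\Gamma$ delete $k$ and its descendants from a subtree, and let $\Gamma'$ delete only its descendants. Let these maps act on laws, and put

$$q_1=(1+\eta_k)q-\eta_k\Gamma q,\qquad q_2=\frac{q_1+\eta_k\Gamma' q_1}{1+\eta_k}.$$

The only new tip that $\Gamma$ can create is the parent link of $k$, which is already processed. So $\Gamma$ maps the support into itself. For small $\eta_k>0$, $q_1$ is then a probability law with the same support as $q$.

Passing to $q_2$ adds exactly the subtrees that have $k$ as a tip and otherwise satisfy the invariant. Each of them is obtained by applying $\Gamma'$ to its extension by a path from $k$ to a receiver. Thus $q_2$ satisfies the invariant with $k$ processed.

The first step multiplies $p(A)$ by $1+\eta_k$ when $k\in A$. The second divides it by $1+\eta_k$ when $A$ contains a child of $k$. The net factor is $1+\eta_k$ exactly when $k\in\partial A$.

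Once all non-leaf links are processed, every subtree has positive probability, and the law defines the required model. $\square$

**Proof of Proposition 3.** *Closure.* Classical models satisfy (N1). They satisfy (N2) because $\Pr(E\mid F)=\Pr(Z_e=1)\Pr(E\mid X_e=1)$.

Under each operation, the new $X$'s are increasing functions of the old ones and of any fresh variable. Conditioning on reaching a node amounts to conditioning on reaching an old node in each input model, and possibly fixing the fresh variable at 1. So (N1) is preserved.

By strict positivity, (N2) holds automatically when $e$ is a leaf or has no sibling. This covers fresh links and merged links. For the other links we argue by operation.

- Pruning and merging only reduce the available events.
- After attaching or subdividing, the fresh variable is either fixed at 1 by both conditionings, or affects at most one of $E$ and $F$. Averaging over it preserves the inequality.
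- Splicing $e,g$ reduces the available events. For the spliced link we also use $\Pr(E\mid X_e=1)\le\Pr(E\mid X_g=1)$, valid for $E\subset\{X_g=1\}$.
- Under superposition, $E$ and $F$ are disjoint unions of products $E'\times E''$ and $F'\times F''$ of admissible events. Multiply the two inequalities, sum over the pieces of $E$, and average over those of $F$.

*Dimension.* Take a classical model on $F_3$. Multiply both tip variables by one independent Bernoulli variable of mean $1-\eta$. Condition (N1) holds, since the conditioned variables are increasing functions of independent ones. Condition (N2) consists of finitely many strict inequalities, so it holds for small $\eta>0$. This model has $\theta(F_3)=-\log(1-\eta)\ne0$. Theorem 1 therefore applies with $r=3$.

*Determinism.* Consider a triple of shape $((j,k),i)$. Put $u=b_{j,k}$, and let $e$ be the child of $b_{i,j}$ at or above $u$. Then

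$$\begin{aligned}\Pr(X_j=1\mid X_k=1)&\ge\Pr(X_j=1\mid X_u=1)\\&\ge\Pr(X_j=1\mid X_e=1)>\Pr(X_j=1\mid X_i=1).\end{aligned}$$

The first inequality is (N1), the second holds because the events are nested, and the third is (N2). Hence $S_{j,k}<S_{i,j}$, and likewise $S_{j,k}<S_{i,k}$. All rooted triples of a binary tree are thus determined. $\square$
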